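# The exact rate at which denoising diffusion probabilistic models adapt to low dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The denoising diffusion probabilistic model (DDPM) exploits low-dimensional structure without being told about it. For data of intrinsic dimension $k$, Huang, Wei and Chen proved that $\widetilde O(k/\varepsilon^2)$ steps give Kullback–Leibler (KL) error $\varepsilon^2$. We show that the same sampler, under the same assumptions, needs only $O(k\log k\,\log(k/\varepsilon)/\varepsilon)$ steps. This follows from a bound that is quadratic in the step size and holds for every distribution with a finite second moment. We also prove a matching lower bound, with exact scores and for every time schedule. When the parameters are polynomially related and the ambient dimension is large enough, the worst-case iteration complexity of the DDPM is therefore $\Theta(k\log^2k/\varepsilon)$, with no logarithmic gap.

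## 1 Introduction

Diffusion models generate data by turning noise into a sample over many denoising steps. Each step evaluates a learned score function, so the number of steps $N$ determines the cost. In practice the DDPM (Ho et al., 2020) runs with $N$ far below the ambient dimension $d$. A leading explanation is that the data have a much smaller intrinsic dimension $k$.

Li and Yan (2024) made this explanation rigorous with an iteration complexity of order $k^4$, which Azangulov et al. (2024) lowered to $k^3$ on manifolds. Huang et al. (2024) and Potaptchik et al. (2025) reached linear dependence, with KL error $\widetilde O(k/N)$. Later work weakened the assumptions and introduced entropy-type measures of complexity (Koike, 2026; Aghapour and Bayraktar, 2026; Wainwright, 2026). To our knowledge, all KL bounds for the DDPM under such low-complexity assumptions decay like $1/N$.

Faster rates are known in two neighboring settings. In total variation (TV), the error is $\widetilde O(k/N)$ (Li and Yan, 2025; Liang et al., 2025), but this gives no KL bound. In terms of the ambient dimension, DDPM-type samplers with other coefficients have KL error $\widetilde O(d^2/N^2)$ (Jain and Zhang, 2025; Jiao et al., 2025). Jiao et al. ask whether sharper rates hold for low-dimensional data. Their lower bound, for a Gaussian and standard schedules, forces only $N\gtrsim\sqrt k/\varepsilon$ in dimension $k$.

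**Main contributions.** We determine the worst-case error of the original DDPM up to constants.

- *A second-order KL bound.* With step size $\kappa$, the discretization error is $O(\min\{\kappa\mathcal H,\kappa^2\mathcal H^2\})$. Here $\mathcal H$ measures the information that the early-stopped sample carries about the data (Theorem 1). Under the assumptions of Huang et al., $\mathcal H\lesssim k\log k$. Their requirement $N\gtrsim k\log^3(k/\varepsilon)/\varepsilon^2$ then becomes $N\gtrsim k\log k\log(k/\varepsilon)/\varepsilon$, with the same dependence on the score error.
- *A matching lower bound.* For each schedule there is a target of intrinsic dimension $k$ on which the KL error is at least of order $\min\{x,x^2\}$, where $x=k\log^2k/N$ and $\sqrt k\le N\le\mathrm{poly}(k)$ (Theorem 2). The TV error is at least of order $\min\{1,x\}$.

**Faster samplers.** These results concern the DDPM itself. Other algorithms can do better. Rejection steps give polylogarithmic dependence on $1/\varepsilon$ (Chen et al., 2026a), and an adaptive predictor–corrector method uses $\widetilde O(\sqrt k)$ queries at the price of amplifying the score error (Chen et al., 2026b). Theorem 2 shows that no fixed schedule gives the DDPM either gain.

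**Notation.** We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Constants are universal, except that they may depend on the fixed exponents and constants in a statement's hypotheses. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$, and $z_+=\max\{z,0\}$.

## 2 Preliminaries

**The DDPM sampler.** Let $X_0\sim p_{\mathsf{data}}$ with $\mathbb E\|X_0\|^2<\infty$. Let $q_t$ be the law of $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$, where $Z\sim\mathcal N(0,I_d)$ is independent of $X_0$. Let $\widehat s_t$ estimate the score $s_t=\nabla\log q_t$.

A *schedule* is a horizon $T$ together with times $0=t_0<\dots<t_N=T-\delta$, where $\delta\in(0,1)$. Put $\alpha_n=e^{-2(t_{n+1}-t_n)}$ and $\overline\alpha_n=e^{-2(T-t_n)}$. The DDPM draws $Y_0\sim\mathcal N(0,I_d)$ and iterates

$$
Y_{n+1}=\frac{Y_n+(1-\alpha_n)\widehat s_{T-t_n}(Y_n)}{\sqrt{\alpha_n}}+\sqrt{\frac{(1-\alpha_n)(1-\overline\alpha_{n+1})}{1-\overline\alpha_n}}\,Z_n \tag{1}
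$$

with independent standard Gaussians $Z_n$. The law of $Y_N$ is denoted by $p_{\mathsf{out}}$.

**An observation process.** Let $R_\gamma=\gamma X_0+W_\gamma$, where $W$ is an independent Brownian motion, and let $(\mathcal F_\gamma)$ be the filtration of $R$. Given $\mathcal F_\gamma$ and $R_\gamma=y$, the posterior of $X_0$ is proportional to $e^{\langle x,y\rangle-\gamma\|x\|^2/2}p_{\mathsf{data}}(\mathrm dx)$. Write $m_\gamma(y)$ and $\Sigma_\gamma(y)$ for its mean and covariance, evaluated at $R_\gamma$ when no argument is shown. Let $\rho_\gamma$ be the density of $R_\gamma$, and set

$$V_\gamma=\operatorname{Tr}\Sigma_\gamma,\qquad \psi(\gamma)=\mathbb E\operatorname{Tr}(\Sigma_\gamma^2).$$

Differentiating the posterior gives

$$
\nabla m_\gamma=\Sigma_\gamma,\qquad \nabla\log\rho_\gamma=m_\gamma-y/\gamma,\qquad \partial_\gamma m_\gamma=-\tfrac12\nabla\!\cdot\Sigma_\gamma-\Sigma_\gamma m_\gamma. \tag{2}
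$$

We have $\mathrm dR_\gamma=m_\gamma\,\mathrm d\gamma+\mathrm d\widetilde W_\gamma$ for an $\mathcal F$-Brownian motion $\widetilde W$. Itô's formula and (2) yield the stochastic localization identity (Eldan, 2020; Benton et al., 2024)

$$
\mathrm d\Sigma_\gamma=\nabla\Sigma_\gamma\cdot\mathrm d\widetilde W_\gamma-\Sigma_\gamma^2\,\mathrm d\gamma. \tag{3}
$$

The quantities $\nabla\log\rho_\gamma$, $\Sigma_\gamma$ and the spatial derivatives of $\Sigma_\gamma$ are conditional cumulants of $-W_\gamma/\gamma$. They therefore have moments of all orders, locally uniformly in $\gamma>0$. This justifies the integrations by parts and the uses of (3) below.

## 3 DDPM as approximate transport followed by exact noising

Define

$$\gamma_n=\frac{\overline\alpha_n}{1-\overline\alpha_n},\quad \eta_n=\sqrt{\gamma_n(1+\gamma_n)},\quad \Delta_n=\gamma_{n+1}-\gamma_n,\quad h_n=\log\frac{\gamma_{n+1}}{\gamma_n},\quad \Gamma=\gamma_N=\frac1{e^{2\delta}-1}.$$

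Then $\eta_nX_{T-t_n}$ has the law of $R_{\gamma_n}$. Multiplying (1) by $\eta_{n+1}$ shows that $\widehat R_n=\eta_nY_n$ obeys

$$
\widehat R_{n+1}=\widehat R_n+\Delta_n\widehat m_n(\widehat R_n)+\sqrt{\Delta_n}\,Z_n, \tag{4}
$$

where $\widehat m_n(y)=m_{\gamma_n}(y)+\eta_n^{-1}(\widehat s_{T-t_n}-s_{T-t_n})(y/\eta_n)$. This is the reformulation of Azangulov et al. (2024) and Huang et al. (2024). Rescaling does not change KL or TV, so it suffices to compare $\widehat R_N$ with $R_\Gamma$.

We compare (4) with a chain that has the exact marginals and the same Gaussian noise. The device of following a probability flow and then adding noise is taken from Jain and Zhang (2025) and Jiao et al. (2025), who attribute it to Li and Jiao (2024). Jain and Zhang also use integration by parts to handle second derivatives of the score. For the coefficients in (1), the error can be expressed through the posterior covariance alone.

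**Lemma 1.** *The function $\mathcal A(\gamma)=\psi'(\gamma)+\psi(\gamma)/\gamma+\mathbb E\operatorname{Tr}(\Sigma_\gamma^3)$ is nonnegative. For each $n$ there is a map $\Phi_n$ such that $\Phi_n(R_{\gamma_n})+\sqrt{\Delta_n}Z_n$ has the law of $R_{\gamma_{n+1}}$, and*

$$
\mathbb E\big\|\Phi_n(R_{\gamma_n})-R_{\gamma_n}-\Delta_nm_{\gamma_n}\big\|^2\le\frac{\Delta_n^3e^{h_n}}6\int_{\gamma_n}^{\gamma_ne^{2h_n}}\mathcal A(\gamma)\,\mathrm d\gamma .
$$

The proof is in Appendix A.1.

## 4 Main results

### 4.1 Assumptions and key quantities

**Complexity of the target.** Let $\imath=\log\frac{q_{\delta|0}(X_\delta\mid X_0)}{q_\delta(X_\delta)}$, where $q_{\delta|0}$ is the Gaussian transition density. This is the information density, whose mean is the mutual information $I(X_0;X_\delta)$. Define

$$\mathcal H=1+\|\imath_+\|_{L^2}.$$

Let $N^{\mathsf{cover}}(r)$ be the least number of balls of radius $r$ that cover the support of $p_{\mathsf{data}}$.

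**Lemma 2.** *For every $r>0$, we have $\mathcal H\lesssim1+\log N^{\mathsf{cover}}(r)+r^2/\delta$.*

The proof is in Appendix A.2. The next assumption is that of Huang et al. It is not needed for Theorem 1.

**Assumption 1 (intrinsic dimension $k\ge2$).** For fixed constants $C_0,C_{\mathsf{cover}},C_R\ge1$ and $\varepsilon_0=k^{-C_0}$, we have $\log N^{\mathsf{cover}}(\varepsilon_0)\le C_{\mathsf{cover}}k\log(1/\varepsilon_0)$ and $\|X_0\|\le k^{C_R}$ almost surely.

Under Assumption 1, Lemma 2 gives $\mathcal H\lesssim k\log k$ whenever $\delta\ge\varepsilon_0^2$.

**Discretization.** Let $\kappa$ be the smallest number with $t_{n+1}-t_n\le\kappa\min\{1,T-t_n\}$ for all $n<N$. The *standard schedule* spaces half of the times uniformly in $[0,T-1]$ and then lets $T-t_n$ decrease geometrically from $1$ to $\delta$. It has $\kappa\lesssim(T+\log(1/\delta))/N$.

**Score error.** As in Huang et al., set

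$$\varepsilon_{\mathsf{score}}^2=\sum_{n<N}(t_{n+1}-t_n)\,\mathbb E\big\|(\widehat s_{T-t_n}-s_{T-t_n})(X_{T-t_n})\big\|^2 .$$

### 4.2 Convergence guarantees

**Theorem 1.** *Suppose that $\mathbb E\|X_0\|^2<\infty$, $T\ge1$ and $\kappa\le0.9$. Then the DDPM sampler (1) satisfies*

$$
\mathsf{KL}(q_\delta\,\|\,p_{\mathsf{out}})\lesssim\min\{\kappa\mathcal H,\ \kappa^2\mathcal H^2\}+\varepsilon_{\mathsf{score}}^2+\big(d+\mathbb E\|X_0\|^2\big)e^{-2T}.
$$

The new term is $\kappa^2\mathcal H^2$. Bounds of the type $\kappa\mathcal H$ are known from the work cited in Section 1, and we include one because it is sharp for small $N$. Inserting Lemma 2 gives the following.

**Corollary 1.** *Let Assumption 1 hold, with $\delta\ge\varepsilon_0^2$ and $\varepsilon\in(0,1)$. Use the standard schedule with $T=\log(edk^{C_R}/\varepsilon)$. Then $\mathsf{KL}(q_\delta\|p_{\mathsf{out}})\lesssim\varepsilon^2+\varepsilon_{\mathsf{score}}^2$ as soon as*

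$$N\ge\frac{Ck\log k\,\log(dk/\varepsilon)}{\varepsilon}$$

*for a large enough constant $C$.*

### 4.3 A matching lower bound

**Theorem 2.** *For every $A\ge1$ there are constants $c,B,k_0>0$ with the following property. Let $k\ge k_0$, $d\ge k^B$, $k^{-A}\le\delta<1$ and $N\le k^A$, and put*

$$x=\frac{k\log^2k}{\max\{N,\sqrt k\}}.$$

*For every $N$-step schedule there is a distribution on at most $k^k$ points of $\mathbb R^d$, all of norm at most $k$, for which the DDPM with exact scores satisfies*

$$\mathsf{TV}(q_\delta,p_{\mathsf{out}})\ge c\min\{1,x\},\qquad \mathsf{KL}(q_\delta\,\|\,p_{\mathsf{out}})\ge c\min\{x,x^2\}.$$

These distributions satisfy Assumption 1. For the upper bound, take $T$ to be a large multiple of $\log k$ in Theorem 1 and use Pinsker's inequality. This determines the rate.

**Corollary 2.** *Fix $A\ge\max\{3,2C_0\}$, and let $k$ be large, $\varepsilon_0^2\le\delta<1$ and $k^B\le d\le\mathrm{poly}(k)$. With exact scores and $\sqrt k\le N\le k^A$,*

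$$
\inf_{\text{schedule}}\ \sup_{p_{\mathsf{data}}}\ \mathsf{KL}(q_\delta\,\|\,p_{\mathsf{out}})\asymp\min\Big\{\frac{k\log^2k}N,\ \frac{k^2\log^4k}{N^2}\Big\},
$$

*where the supremum is over Assumption 1. The corresponding TV error is $\asymp\min\{1,k\log^2k/N\}$. For $k^{2-A}\le\varepsilon\le c'$, with $c'$ a small constant, the number of steps needed for KL error $\varepsilon^2$, or for TV error $\varepsilon$, is $\Theta(k\log^2k/\varepsilon)$.*

**Comparison with earlier lower bounds.** Product distributions cannot give Theorem 2. Applying Theorem 1 to each coordinate shows that a product of $k$ bounded scalar laws has KL error $\widetilde O(k/N^2)$. Lower bounds on the KL divergence between paths do not transfer to the output either.

The query lower bounds of Xun and Price (2026) and Chen et al. (2026b) cover all algorithms, but they work with inexact scores. From these papers we borrow the idea of a codebook that is decoded in a narrow, hidden window of noise levels. Our scores are exact, so the error has to come from the discretization itself.

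## 5 Main analysis (proof of Theorem 1)

We first record the step sizes. As a function of the sampler's time $t$, the signal-to-noise ratio obeys $\dot\gamma=2\gamma(1+\gamma)$ and $1+\gamma\le1+\frac1{2(T-t)}$. Hence

$$
h_n\le2\kappa+\log\frac1{1-\kappa}\le5\kappa,\qquad \Delta_n\lesssim h_n\gamma_n,\qquad \Delta_n\le2e^{2h_n}(t_{n+1}-t_n)\eta_n^2 . \tag{5}
$$

Put $G=128\,\Gamma$. Since $e^{4.5}<128$, every integral in Lemma 1 runs over a subset of $[\gamma_0,G]$.

**Step 1: separating the three errors.** Start a chain from $R_{\gamma_0}$ and give it the transitions $y\mapsto\Phi_n(y)+\sqrt{\Delta_n}Z_n$. By Lemma 1, its marginals are those of $R_{\gamma_n}$. Its transitions and those of (4) are Gaussian with equal covariance. Data processing and the chain rule give

$$
\mathsf{KL}(q_\delta\|p_{\mathsf{out}})\le\mathsf{KL}(q_T\|\mathcal N(0,I_d))+\sum_n\Delta_n\mathbb E\|\widehat m_n-m_{\gamma_n}\|^2+\sum_n\frac{\mathbb E\|\Phi_n(R_{\gamma_n})-R_{\gamma_n}-\Delta_nm_{\gamma_n}\|^2}{\Delta_n}.
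$$

By convexity of KL, the first term is at most $(d+\mathbb E\|X_0\|^2)e^{-2T}$. By (5), the second is $O(\varepsilon_{\mathsf{score}}^2)$. By Lemma 1 and (5), the third is at most a constant times

$$
\sum_nh_n^2\int_{\gamma_n}^{\gamma_ne^{2h_n}}\gamma^2\mathcal A(\gamma)\,\mathrm d\gamma\le75\kappa^2\int_{\gamma_0}^G\gamma^2\mathcal A(\gamma)\,\mathrm d\gamma. \tag{6}
$$

To see (6), fix $\gamma$. If the $n$-th range of integration contains $\gamma$, then $[\log\gamma_n,\log\gamma_{n+1}]\subset[\log\gamma-10\kappa,\log\gamma+5\kappa]$. These indices therefore have $\sum h_n^2\le5\kappa\cdot15\kappa$.

Integration by parts now gives

$$
\int_{\gamma_0}^G\gamma^2\mathcal A\,\mathrm d\gamma\le G^2\psi(G)+\int_{\gamma_0}^G\gamma^2\,\mathbb E\operatorname{Tr}(\Sigma_\gamma^3)\,\mathrm d\gamma, \tag{7}
$$

where we dropped the nonpositive terms $-\gamma_0^2\psi(\gamma_0)$ and $-\int\gamma\psi\,\mathrm d\gamma$.

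**Step 2: controlling the covariance at all noise levels.** The right side of (7) is cubic in the covariance, while the bound we need is quadratic in $\mathcal H$. The key is that a single random variable controls the covariance along the whole path.

**Lemma 3.** *There is a random variable $\Xi\ge0$ with $\|\Xi\|_{L^2}\lesssim\mathcal H$ such that, for every $\gamma\in(0,G]$,*

$$\gamma V_\gamma+\mathbb E\Big[\int_\gamma^GV_r\,\mathrm dr\,\Big|\,\mathcal F_\gamma\Big]\le\mathbb E[\Xi\mid\mathcal F_\gamma]\quad\text{almost surely.}$$

The proof is in Appendix A.3.

**Step 3: bounding the cubic term.** Let $Q_\gamma=\int_{\gamma_0}^\gamma r\operatorname{Tr}(\Sigma_r^2)\,\mathrm dr$, which has finite moments. By (3), the process $\gamma V_\gamma-\int_{\gamma_0}^\gamma V_r\,\mathrm dr+Q_\gamma$ is a martingale. Since $V_G\ge0$, Lemma 3 gives

$$
\mathbb E[Q_G-Q_\gamma\mid\mathcal F_\gamma]\le\mathbb E[\Xi\mid\mathcal F_\gamma]. \tag{8}
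$$

We apply the energy argument of Garsia (1973). Fubini's theorem and the tower property give

$$\mathbb EQ_G^2=2\,\mathbb E\int_{\gamma_0}^G(Q_G-Q_\gamma)\,\mathrm dQ_\gamma\le2\,\mathbb E[\Xi Q_G],$$

so $\|Q_G\|_{L^2}\le2\|\Xi\|_{L^2}$. Using $\operatorname{Tr}(\Sigma_\gamma^3)\le V_\gamma\operatorname{Tr}(\Sigma_\gamma^2)$ and Lemma 3 once more,

$$
\int_{\gamma_0}^G\gamma^2\,\mathbb E\operatorname{Tr}(\Sigma_\gamma^3)\,\mathrm d\gamma\le\mathbb E\int_{\gamma_0}^G\gamma V_\gamma\,\mathrm dQ_\gamma\le\mathbb E[\Xi Q_G]\le2\|\Xi\|_{L^2}^2 .
$$

Also $G^2\psi(G)\le\mathbb E(GV_G)^2\le\|\Xi\|_{L^2}^2$. Thus (7) is $O(\mathcal H^2)$, and (6) is $O(\kappa^2\mathcal H^2)$.

**Step 4: the first-order bound.** Apply the chain rule to $(R_{\gamma_n})_n$ itself. The expected KL divergence of its $n$-th transition from that of (4) is

$$\tfrac{\Delta_n}2\mathbb E\|X_0-\widehat m_n\|^2-I(X_0;R_{\gamma_{n+1}}\mid R_{\gamma_n}).$$

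The mutual information equals $\frac12\int_{\gamma_n}^{\gamma_{n+1}}\mathbb EV_\gamma\,\mathrm d\gamma$, by (14) below. So this divergence is

$$\tfrac{\Delta_n}2\mathbb E\|\widehat m_n-m_{\gamma_n}\|^2+\tfrac12\int_{\gamma_n}^{\gamma_{n+1}}(\mathbb EV_{\gamma_n}-\mathbb EV_\gamma)\,\mathrm d\gamma .$$

By (3), $(\mathbb EV_\gamma)'=-\psi$. By (5) and (8), the last terms sum to $O(\kappa\,\mathbb EQ_G)=O(\kappa\mathcal H)$. The score and initialization errors are bounded as in Step 1. Taking the better of the two bounds proves Theorem 1. ∎

## 6 Analysis of the lower bound (proof of Theorem 2)

We show that the DDPM selects a single rare point too seldom. We then combine exponentially many rare points so that the deficits add up. Throughout, $k$ is large in terms of $A$.

**Step 1: one rare point.** Let $\operatorname{sig}(u)=1/(1+e^{-u})$. When $H_n\equiv H$, the recursion below is (4) for a scalar target that equals $1$ with odds $e^{-H}$ and $0$ otherwise.

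**Lemma 4.** *Let $H$ be large, $N\le\exp(H^{1/4})$, and $0<s_0<\dots<s_N$ with $s_0\le1$ and $s_N\ge8H$. Put $H_n=H$ if $s_n\le2H+H^{2/3}$, and $H_n=H-1$ otherwise. Define*

$$\theta_n=s_n/2+H_n,\qquad F_n(y)=y+(s_{n+1}-s_n)\operatorname{sig}(y-\theta_n).$$

*Let $y_0\sim\mathcal N(0,s_0)$ and $y_{n+1}=F_n(y_n)+\sqrt{s_{n+1}-s_n}\,Z_n$, with independent standard Gaussians $Z_n$. Let $n_*$ be the number of steps $[s_n,s_{n+1}]$ that meet $[2H-6\sqrt H,\,2H+6\sqrt H]$. Then, for a universal $c>0$,*

$$\mathbb P(y_N>\theta_N)\le e^{-H}\big(1-c\min\{1,\sqrt H/n_*\}\big).$$

The proof is in Appendix B.1.

**Step 2: reduction to one block.** Set

$$\xi=k^{-A},\qquad j=\lceil13A\rceil,\qquad J=\lceil x\rceil,\qquad H=\frac{k\log k}{jJ},\qquad \tau=\min\Big\{1,\frac{H\log k}N\Big\}.$$

Then $k^{1/3}\le H\le k\log k$, $\tau\gtrsim\min\{1,x\}$, $\xi=o(\tau)$ and $1/7\le\Gamma\le1/\xi$. Choose a prime $q\in[k^{5A+5},2k^{5A+5}]$ and let $d_0=q^2$.

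Suppose first that $\gamma_0>\xi/d_0$. Take the point mass at $0$ as the target. Then $R_\Gamma\sim\mathcal N(0,\Gamma I_d)$ and $\widehat R_N\sim\mathcal N(0,(\Gamma+\gamma_0^2)I_d)$. The variance ratio is at least $1+\xi^3/d_0^2$. Choose $B$ so that $d\ge k^2d_0^4/\xi^6$. The KL divergence is then $\gtrsim k^2\ge x$, and Chebyshev's inequality for the squared norm gives $\mathsf{TV}\ge1/2$.

Now suppose that $\gamma_0\le\xi/d_0$. We will construct a law on $\mathbb R^{d_0}$ with at most $e^{jH}$ atoms and squared radius at most $2j^2H\sqrt k$, for which

$$\mathsf{TV}(R_\Gamma,\widehat R_N)\gtrsim\tau. \tag{9}$$

This suffices. Take $J$ independent copies and pad with zeros. The result has at most $k^k$ atoms and radius at most $k$. The DDPM acts independently on the blocks, so $\mathsf{TV}\gtrsim\tau$. By Pinsker's inequality and additivity, $\mathsf{KL}\gtrsim J\tau^2\gtrsim\min\{x,x^2\}$.

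In proving (9), we may replace the initial law $\mathcal N(0,\gamma_0(1+\gamma_0)I_{d_0})$ by $\mathcal N(0,\gamma_0I_{d_0})$. This costs at most $\sqrt{d_0}\gamma_0\le\xi$ in TV. We can then write, for a Brownian motion $\mathsf B$,

$$\widehat R_n=\mathsf B_{\gamma_n}+\sum_{n'<n}\Delta_{n'}m_{\gamma_{n'}}(\widehat R_{n'}). \tag{10}$$

**Step 3: the hard distribution.** Let $L=\lfloor H^{1/4}\rfloor$, $M=\lfloor e^H/(2L)\rfloor$ and $p_*=e^{-H-2\xi}$.

*Windows.* Place $K\asymp\sqrt H\log k$ disjoint cells of length $8H^{-1/2}$ in $[-\frac12\log k,-\frac14\log k]$. At least half of them contain at most $2N/K$ of the points $\log\gamma_n$. Keeping every $\lceil H^{1/6}\rceil$-th such cell leaves at least $L$ cells. Write the centers of $L$ of them as $\log\gamma_1^*>\dots>\log\gamma_L^*$. Consecutive centers are at least $8H^{-1/3}$ apart.

*Codewords.* We use the standard polynomial design (DeVore, 2007). The graphs of polynomials of degree at most $\lceil H\rceil$ over $\mathbb F_q$ give more than $e^H$ normalized indicator vectors in $\mathbb R^{d_0}$. Their pairwise inner products lie in $[0,\lceil H\rceil/q]$. Choose $L$ disjoint groups of $M$ vectors, and scale those in group $l$ to squared norm $2H/\gamma_l^*$. The resulting codewords $x_i$ have nonnegative entries, and

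$$0\le\Gamma\langle x_i,x_{i'}\rangle\le\xi^4/j^2\qquad(i\ne i'). \tag{11}$$

*Weights.* Let $\mathcal Z=\sum_{a=0}^j\binom Ma p_*^a$. Give the empty set weight $\omega(\emptyset)=1$. Give each nonempty subset $S$ of group $l$ with $|S|\le j$ the weight $\omega(S)=p_*^{|S|}\mathcal Z^{L-l}$. Draw $S$ with probability proportional to $\omega(S)$, and let $X_0=x_S:=\sum_{i\in S}x_i$. This law has the required radius and at most $(LM+1)^j\le e^{jH}$ atoms.

Let $\mathcal S_l$ consist of $\emptyset$ and the sets from groups $l+1,\dots,L$. Its total weight is $1+\sum_{l'>l}(\mathcal Z-1)\mathcal Z^{L-l'}=\mathcal Z^{L-l}$. We have

$$(1+p_*)^M-(Mp_*)^{j+1}\le\mathcal Z\le(1+p_*)^M,\qquad L(Mp_*)^{j+1}\le L^{-j}\le\xi .$$

Since $\frac12-O(\xi)\le LMp_*\le\frac12$, it follows that

$$\mathbb P(S=\emptyset)=\mathcal Z^{-L}\in\big[e^{-1/2},\,e^{-1/2}+O(\xi)\big]. \tag{12}$$

**Step 4: comparison with scalar chains.** Define

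$$\Lambda_S(\gamma,y)=e^{\langle x_S,y\rangle-\gamma\|x_S\|^2/2},\qquad \mathcal M_l(\gamma)=\mathcal Z^{l-L}\sum_{S\in\mathcal S_l}\omega(S)\Lambda_S(\gamma,\mathsf B_\gamma),$$

and write $\Lambda_i=\Lambda_{\{i\}}$. The empty set alone gives $\mathcal M_l\ge e^{-1}$. Until the window of group $l$ has passed, a much better bound holds. Put $\overline\gamma_l=\gamma_l^*(1+H^{-1/3}/2)$.

**Lemma 5.** *With probability $1-O(\xi)$, we have $\mathcal M_l(\gamma)\ge e^{-\xi}$ for all $l$ and all $\gamma\le\overline\gamma_l$.*

The proof is in Appendix B.2. Work on this event, and fix a codeword $i$ in group $l$. Use the notation of Lemma 4 with $s_n=\gamma_n\|x_i\|^2$. Its hypotheses hold, and $s_n\le2H+H^{2/3}$ exactly when $\gamma_n\le\overline\gamma_l$. The choice of windows gives $n_*\le1+2N/K$, so $\min\{1,\sqrt H/n_*\}\gtrsim\tau$.

The drift in (10) has nonnegative entries, so $\Lambda_S(\gamma_n,\widehat R_n)\ge\Lambda_S(\gamma_n,\mathsf B_{\gamma_n})$. By (11), we also have $\Lambda_{S\cup\{i\}}\le\Lambda_S\Lambda_i$ for $i\notin S$. Let $P$ be the sum of $p_*^{|S|}\Lambda_S(\gamma_n,\widehat R_n)$ over the nonempty sets of size at most $j$ in group $l$ that omit $i$. At $(\gamma_n,\widehat R_n)$, the posterior odds of $\{i\in S\}$ are at most

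$$
\frac{p_*\Lambda_i\,(1+P)}{\mathcal M_l(\gamma_n)+P}\le\frac{p_*\Lambda_i}{\min\{1,\mathcal M_l(\gamma_n)\}}\le\exp\big(\langle x_i,\widehat R_n\rangle-\theta_n-\xi\big).
$$

By (11), the other codewords contribute at most $\xi/\Gamma$ to $\langle x_i,m_{\gamma_n}(\widehat R_n)\rangle$. Therefore $\widetilde y_n=\langle x_i,\widehat R_n\rangle-\xi\gamma_n/\Gamma$ satisfies

$$\widetilde y_{n+1}\le F_n(\widetilde y_n)+\langle x_i,\mathsf B_{\gamma_{n+1}}-\mathsf B_{\gamma_n}\rangle .$$

Let $y^i_n$ solve this recursion with equality, starting from $y^i_0=\langle x_i,\mathsf B_{\gamma_0}\rangle$. It is defined on the whole probability space and is a copy of the chain in Lemma 4. Since $F_n$ is increasing, on the event of Lemma 5 we have

$$\langle x_i,\widehat R_N\rangle\le y_N^i+\xi\quad\text{for every }i. \tag{13}$$

**Step 5: putting the pieces together.** Let $\theta_N^i$ be the final threshold for codeword $i$, and define

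$$\mathcal E=\{y:\langle x_i,y\rangle\le\theta_N^i+\xi\text{ for all }i\}.$$

Each $y_N^i$ is a nondecreasing function of the independent coordinates of $\mathsf B_{\gamma_0}$ and of the increments of $\mathsf B$. Harris's inequality (1960) states that decreasing events of independent real random variables are positively correlated. Together with (13) and Lemma 4, it gives

$$
\mathbb P(\widehat R_N\in\mathcal E)\ge\big(1-e^{-H}(1-c\tau)\big)^{LM}-O(\xi)\ge e^{-(1-c\tau)/2}-O(\xi).
$$

For the true process, condition on a nonempty $S$ and pick $i\in S$. Then $\langle x_i,R_\Gamma\rangle$ is Gaussian with variance $s_N\ge8H$ and mean at least $s_N$, while $\theta_N^i+\xi\le5s_N/8$. So $R_\Gamma\in\mathcal E$ has conditional probability at most $e^{-H/2}$. By (12),

$$\mathbb P(R_\Gamma\in\mathcal E)\le e^{-1/2}+O(\xi).$$

Since $\xi=o(\tau)$, the last two displays prove (9), and hence Theorem 2. ∎

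## 7 Discussion

The worst-case KL error of the DDPM has two regimes. It falls like $1/N$ until $N$ reaches order $k\log^2k$, and like $1/N^2$ afterwards. In this threshold, $k\log k$ is the metric entropy and the remaining $\log k$ is the range of logarithmic noise levels. The standard schedule is minimax optimal in both regimes.

Two questions remain. First, the hard instance needs an ambient dimension that is a large power of $k$, and we do not know whether the same lower bound holds when $d=O(k)$. Second, the instance is chosen after the schedule, as is appropriate when the structure is unknown. Schedules that are tuned to the target or chosen during sampling are not covered.

## Appendix A: Proofs of the lemmas for the upper bound

### A.1 Proof of Lemma 1

Let $\mathcal L_\gamma f=\rho_\gamma^{-1}\nabla\cdot(\rho_\gamma\nabla f)$, acting coordinatewise on vector fields. Two integrations by parts give the integrated Bochner identity under $\rho_\gamma$:

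$$\mathbb E(\mathcal L_\gamma f)^2=\mathbb E\big[\|\nabla^2f\|^2-\langle\nabla f,(\nabla^2\log\rho_\gamma)\nabla f\rangle\big].$$

Apply it to each coordinate of $m_\gamma$ and use $\nabla^2\log\rho_\gamma=\Sigma_\gamma-I_d/\gamma$. This gives

$$\mathbb E\|\mathcal L_\gamma m_\gamma\|^2=\mathbb E\|\nabla\Sigma_\gamma\|^2+\psi(\gamma)/\gamma-\mathbb E\operatorname{Tr}(\Sigma_\gamma^3).$$

By (3), $\psi'(\gamma)=\mathbb E\|\nabla\Sigma_\gamma\|^2-2\mathbb E\operatorname{Tr}(\Sigma_\gamma^3)$. Hence $\mathcal A(\gamma)=\mathbb E\|\mathcal L_\gamma m_\gamma\|^2\ge0$.

For $a\in[\gamma_n,\gamma_{n+1}]$, let $U_a=aX_0+W_{\gamma_n}$. Its laws solve the continuity equation with the smooth velocity field

$$v_a(u)=\mathbb E[X_0\mid U_a=u]=m_{a^2/\gamma_n}(au/\gamma_n),\qquad \mathbb E\|v_a(U_a)\|\le\mathbb E\|X_0\|.$$

We use Proposition 8.1.8 of Ambrosio et al. (2008). It applies to a weakly continuous curve of probability measures that solves the continuity equation, when the field is locally bounded and Lipschitz uniformly in time and is integrable along the curve. It states that the flow exists from almost every initial point and transports the initial law along the curve.

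So let $\dot u=v_a(u)$ with $u(\gamma_n)=R_{\gamma_n}$, and set $\Phi_n(R_{\gamma_n})=u(\gamma_{n+1})$. This has the law of $\gamma_{n+1}X_0+W_{\gamma_n}$. Adding $\sqrt{\Delta_n}Z_n$ gives the law of $R_{\gamma_{n+1}}$.

Put $\gamma=a^2/\gamma_n$ and $y=au/\gamma_n$. Then $y$ has the law of $R_\gamma$, with $\dot\gamma=2\gamma/a$ and $\dot y=(y+\gamma m_\gamma)/a$. Differentiating $\dot u=m_\gamma(y)$ and using (2),

$$\ddot u=-\frac\gamma a\big[\nabla\!\cdot\Sigma_\gamma+\Sigma_\gamma(m_\gamma-y/\gamma)\big]=-\frac\gamma a\,\mathcal L_\gamma m_\gamma(y).$$

The error in the lemma is the Taylor remainder $\int_{\gamma_n}^{\gamma_{n+1}}(\gamma_{n+1}-a)\ddot u\,\mathrm da$. By Cauchy–Schwarz, its mean square is at most

$$\frac{\Delta_n^3}3\int_{\gamma_n}^{\gamma_{n+1}}\frac{\gamma^2}{a^2}\mathcal A(\gamma)\,\mathrm da=\frac{\Delta_n^3}6\int_{\gamma_n}^{\gamma_ne^{2h_n}}\frac\gamma a\,\mathcal A(\gamma)\,\mathrm d\gamma .$$

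Finally, $\gamma/a=a/\gamma_n\le e^{h_n}$. ∎

### A.2 Proof of Lemma 2

The information density of $(X_0,R_\gamma)$ is

$$\imath_\gamma=-\log\int e^{\langle x-X_0,W_\gamma\rangle-\gamma\|x-X_0\|^2/2}\,p_{\mathsf{data}}(\mathrm dx),$$

and $\imath_\Gamma$ has the law of $\imath$. Partition the support into $K=N^{\mathsf{cover}}(r)$ cells of diameter at most $2r$. Let $\mathcal C$ be the cell containing $X_0$, and let $\overline x$ be the mean of $p_{\mathsf{data}}$ conditioned on $\mathcal C$. Restricting the integral to $\mathcal C$ and applying Jensen's inequality gives

$$\imath_\Gamma\le\log\frac1{p_{\mathsf{data}}(\mathcal C)}-\langle\overline x-X_0,W_\Gamma\rangle+2\Gamma r^2 .$$

The first term exceeds $\log K+t$ with probability at most $e^{-t}$. The second has $L^2$ norm at most $2r\sqrt\Gamma$. Since $\Gamma\le1/(2\delta)$, the claim follows. ∎

### A.3 Proof of Lemma 3

Let $\mu_\gamma$ be the posterior and $\ell_\gamma=\log(\mathrm d\mu_\gamma/\mathrm dp_{\mathsf{data}})$. Then $\imath_\gamma=\ell_\gamma(X_0)$, and

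$$D_\gamma:=\mathsf{KL}(\mu_\gamma\|p_{\mathsf{data}})=\mathbb E[\imath_\gamma\mid\mathcal F_\gamma]\ge0 .$$

Itô's formula gives $\mathrm d\imath_\gamma=\langle X_0-m_\gamma,\mathrm dW_\gamma\rangle+\frac12\|X_0-m_\gamma\|^2\mathrm d\gamma$. The stochastic integral is a square-integrable martingale in the filtration of $(X_0,W)$. This yields the conditional form of the identity of Duncan (1970): for $\gamma\le\gamma'$,

$$\mathbb E[D_{\gamma'}\mid\mathcal F_\gamma]-D_\gamma=\tfrac12\,\mathbb E\Big[\int_\gamma^{\gamma'}V_r\,\mathrm dr\,\Big|\,\mathcal F_\gamma\Big]. \tag{14}$$

**A martingale bound on the covariance.** In the filtration of $(X_0,W)$, the process

$$E_\gamma=\int\exp\Big(\tfrac12\langle x-X_0,W_\gamma\rangle-\tfrac\gamma8\|x-X_0\|^2\Big)p_{\mathsf{data}}(\mathrm dx)$$

is a positive martingale starting at $1$. So $E^*=\sup_{\gamma\le G}\log E_\gamma\ge0$ satisfies $\mathbb P(E^*>t)\le e^{-t}$, and $\|E^*\|_{L^2}\le\sqrt2$.

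Since $\ell_\gamma(x)-\imath_\gamma=\langle x-X_0,W_\gamma\rangle-\frac\gamma2\|x-X_0\|^2$, we can rewrite

$$E_\gamma=\int\exp\Big(-\tfrac12\ell_\gamma(x)-\tfrac12\imath_\gamma+\tfrac\gamma8\|x-X_0\|^2\Big)\mu_\gamma(\mathrm dx).$$

Jensen's inequality gives

$$E^*\ge-\tfrac12D_\gamma-\tfrac12\imath_\gamma+\tfrac\gamma8\big(V_\gamma+\|X_0-m_\gamma\|^2\big).$$

Conditioning on $\mathcal F_\gamma$ yields $\gamma V_\gamma\le4D_\gamma+4\mathbb E[E^*\mid\mathcal F_\gamma]$. Combined with (14), this proves the inequality of the lemma with $\Xi=4(D_G+E^*)$.

**The size of $\Xi$.** We have $\|D_G\|_{L^2}\le\|(\imath_G)_+\|_{L^2}$. The variables $R'=R_\gamma$ and $R''=R_{2\gamma}-R_\gamma$ are i.i.d. given $X_0$, and their sum is sufficient for $X_0$. Let $\imath',\imath''$ be their information densities and $\rho$ their joint density. Then

$$\imath_{2\gamma}=\imath'+\imath''+\log\frac{\rho_\gamma(R')\rho_\gamma(R'')}{\rho(R',R'')}.$$

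The exponential of the last term has mean $1$, so its positive part has $L^2$ norm at most $\sqrt2$. Thus $\|(\imath_{2\gamma})_+\|_{L^2}\le2\|(\imath_\gamma)_+\|_{L^2}+\sqrt2$. Seven doublings lead from $\Gamma$ to $G$ and give $\|\Xi\|_{L^2}\lesssim\mathcal H$. ∎

## Appendix B: Proofs of the lemmas for the lower bound

### B.1 Proof of Lemma 4

In this proof, put $p=e^{-H}$, $\nu=e^{-H^{1/3}/16}$, $\Delta_n=s_{n+1}-s_n$ and $\overline\Delta_n=\min\{\Delta_n,1\}$. Let $\phi_s$ be the density of $\mathcal N(0,s)$.

We run the threshold backwards in time, as in the duality of Siegmund (1976). Each $F_n$ is an increasing bijection, so we may define

$$z_N=\theta_N,\qquad \zeta_n=z_{n+1}-\sqrt{\Delta_n}Z_n,\qquad z_n=F_n^{-1}(\zeta_n).$$

Then $\{y_N>\theta_N\}=\{y_0>z_0\}$, and $z_n$ depends only on $Z_n,\dots,Z_{N-1}$. Put $u_n=z_n-\theta_n$ and $w_n=\operatorname{sig}(u_n)$, so that $\zeta_n=z_n+\Delta_nw_n$.

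Let $g_n\sim\mathcal N(0,s_n)$ be independent of all these variables. Set $a_n=\mathbb P(g_n>z_n)$ and $b_n=\mathbb P(g_n+s_n>z_n)$. The sum $g_n+\sqrt{\Delta_n}Z_n$ has the law of $g_{n+1}$ and is independent of $z_{n+1}$. Therefore

$$
\begin{aligned}
\mathsf a_n&:=a_n-a_{n+1}=\mathbb P(z_n<g_n\le z_n+\Delta_nw_n),\\
\mathsf b_n&:=b_{n+1}-b_n=\mathbb P\big(z_n-\Delta_n(1-w_n)<g_n+s_n\le z_n\big).
\end{aligned}
$$

The probability to be bounded is $a_0=a_N+\sum_n\mathsf a_n$. Here $a_N\le e^{-\theta_N^2/(2s_N)}\le p\nu$, and $\sum_n\mathsf b_n\le1$. The main task is to prove that, for every $n$,

$$\mathsf a_n\le p\,(1-c\overline\Delta_n)\,\mathsf b_n+O(p\nu). \tag{15}$$

**(i) The backward chain stays near the threshold.** Let $u'_n=u_{n+1}+H_{n+1}-H_n$. The definitions give

$$\zeta_n-\theta_n-\tfrac{\Delta_n}2=u_n+\tfrac{\Delta_n}2\tanh\tfrac{u_n}2=u_n'-\sqrt{\Delta_n}Z_n .$$

By convexity of $\log\cosh$,

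$$\mathbb E\Big[\cosh(u_n/2)\,e^{\Delta_n\tanh^2(u_n/2)/4}\Big]\le e^{\Delta_n/8}\,\mathbb E\cosh(u'_n/2). \tag{16}$$

Let $c_n=\mathbb E\cosh(u_n/2)$. Apply Jensen's inequality under the measure weighted by $\cosh(u_n/2)$, and use $\cosh\cdot\tanh^2\ge\cosh-1$. This shows that the left side of (16) is at least $c_n\exp(\Delta_n(1-1/c_n)/4)$. Hence $c_n\le\max\{2,\mathbb E\cosh(u_n'/2)\}$.

We have $c_N=1$, and $H_n$ changes only once, by $1$. By backward induction, $c_n$ and $\mathbb E\cosh(u'_n/2)$ are at most $2\sqrt e<4$. Since $\tanh^2(u/2)\ge3/4$ for $|u|\ge3$, (16) gives

$$\mathbb Ee^{|u_n|/2}\le8,\qquad \mathbb P(|u_n|\le6)\ge\tfrac12,\qquad \mathbb E\big[e^{|u_n|/2};|u_n|\ge3\big]\le8e^{-\Delta_n/16}. \tag{17}$$

Also, $\phi_\Delta(t)\le\Delta^{-1/2}e^{\Delta/8-|t|/2}$. So the density of $\zeta_n-\theta_n-\Delta_n/2$ at $t$ is at most

$$8\Delta_n^{-1/2}e^{\Delta_n/8-|t|/2}. \tag{18}$$

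**(ii) The case $|s_n-2H|>H^{2/3}$.** The event defining $\mathsf a_n$ is $\{g_n\le\zeta_n<F_n(g_n)\}$. Condition on $U=g_n-\theta_n$. If $U\le-2$, the event confines $\zeta_n-\theta_n-\Delta_n/2$ to an interval of length at most $\Delta_ne^U$ lying below $U-3\Delta_n/8$. By (18), its probability is at most $8\sqrt{\Delta_n}e^{-\Delta_n/16}e^{3U/2}\lesssim e^{3U/2}$. Hence, for any $|t|\le1/2$,

$$\mathsf a_n\lesssim\mathbb E\min\{1,e^{3U/2}\}\le\mathbb Ee^{(1+t)U}\lesssim p\exp\big(-tH+t(1+t)s_n/2\big).$$

Take $t=\frac14H^{-1/3}\operatorname{sign}(2H-s_n)$. This gives $\mathsf a_n\lesssim p\nu$, so (15) holds.

**(iii) The case $|s_n-2H|\le H^{2/3}$.** Drop the index $n$. Put $v_0=H-s/2$ and $v=z-s=u+v_0$. Since $H_n=H$, we have $w\phi_s(z)=p(1-w)\phi_s(v)$. Therefore

$$
\begin{aligned}
\mathsf a&=\mathbb E\int_0^\Delta w\phi_s(z+tw)\,\mathrm dt=p\,\mathbb E[(1-w)\phi_s(v)I_0],\\
\mathsf b&=\mathbb E\int_0^\Delta(1-w)\phi_s(v-t(1-w))\,\mathrm dt=\mathbb E[(1-w)\phi_s(v)I_1],
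\end{aligned}
$$

where

$$I_0=\int_0^\Delta e^{-twz/s-t^2w^2/(2s)}\,\mathrm dt,\qquad I_1=\int_0^\Delta e^{t(1-w)v/s-t^2(1-w)^2/(2s)}\,\mathrm dt .$$

We always have $w\phi_s(z+tw)\le p$. For $z\ge0$ this follows from the identity above, and for $z<0$ it follows from $w\le p$. By (17), the event $\{|u|>\sqrt H\}$ therefore contributes at most $8p\Delta e^{-\Delta/16-\sqrt H/2}\lesssim p\nu$ to $\mathsf a$. Write $p\,\mathsf a'$ for the remaining contribution.

Let $\epsilon=H^{-1/3}$. On $\{|u|\le\sqrt H\}$ we have $|v|/s\le\epsilon$ and $z\ge s/2$, so

$$I_0\le\int_0^\Delta e^{-tw/2}\,\mathrm dt,\qquad I_1\ge\int_0^\Delta e^{-\epsilon(t+t^2)}\,\mathrm dt .$$

Moreover $\phi_s(v)\le\phi_s(v_0)e^{|u|/2}$, and $\phi_s(v)\ge\phi_s(v_0)/2$ when $|u|\le6$. Let $w_0=\operatorname{sig}(-6)$, and distinguish two subcases.

- If $u\ge-6$, then $I_0\lesssim\overline\Delta$ and $I_1-I_0\gtrsim\overline\Delta^2$. Indeed, $e^{-\epsilon(t+t^2)}-e^{-tw/2}$ is at least $e^{-tw_0/4}-e^{-tw_0/2}$ for $t\le w_0/(4\epsilon)-1$. Larger values of $t$ occur only when $\overline\Delta=1$, and they contribute at least $-o(1)$ as $H\to\infty$.
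- If $u<-6$, then $I_0\le\Delta$ and $I_1-I_0\ge-\epsilon(\Delta^2+\Delta^3)$.

Using (17), for large $H$ we obtain

$$
\begin{aligned}
\mathsf a'&\lesssim\phi_s(v_0)\big(\overline\Delta+\Delta e^{-\Delta/16}\big)\lesssim\phi_s(v_0)\overline\Delta,\\
\mathsf b-\mathsf a'&\ge\phi_s(v_0)\big(c\overline\Delta^2-8\epsilon(\Delta^2+\Delta^3)e^{-\Delta/16}\big)\gtrsim\phi_s(v_0)\overline\Delta^2 .
\end{aligned}
$$

Thus $\mathsf b\ge(1+c'\overline\Delta)\mathsf a'$ for some $c'>0$, which gives (15).

**(iv) Summing over the steps.** Let $n_-$ be the last index with $s_n<2H-6\sqrt H$, and let $n_+$ be the first with $s_n>2H+6\sqrt H$. Then $n_+-n_-=n_*$. We have

$$b_n=\mathbb P(g_n-u_n>H_n-s_n/2),\qquad \mathbb E(g_n-u_n)^2\le s_n+64,$$

where the second bound uses (17). For large $H$, Chebyshev's inequality gives $b_{n_-}\le1/4$ and $b_{n_+}\ge3/4$. So the $n_*$ steps in between have $\sum\mathsf b_n\ge1/2$.

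Let $\lambda=\min\{1,\sqrt H/(4n_*)\}$. Any of these steps with $\Delta_n\le\lambda$ has $s_n\ge H$, and hence $\mathsf b_n\le\lambda/\sqrt H$. Such steps contribute at most $1/4$ in total. It follows that $\sum_n\overline\Delta_n\mathsf b_n\ge\lambda/4$. Summing (15),

$$\mathbb P(y_N>\theta_N)\le p\big(1-c\lambda/4+O(N\nu)\big).$$

Since $\lambda\ge1/N$ and $N^2\nu\to0$, the last term is absorbed. ∎

### B.2 Proof of Lemma 5

We use a truncated second moment. Fix $l$, and evaluate all likelihood ratios at $(\overline\gamma_l,\mathsf B_{\overline\gamma_l})$. By the spacing of the windows, every codeword in a later group has $\overline\gamma_l\|x_i\|^2\le2H-4H^{2/3}$. Put

$$\Theta=e^{H-H^{2/3}},\qquad \overline\Lambda_S=\Lambda_S\,\mathbf 1\{\Lambda_i\le\Theta\text{ for all }i\in S\}.$$

Let $\overline{\mathcal M}\le\mathcal M_l(\overline\gamma_l)$ be the average of $\overline\Lambda_S$ under the normalized weights on $\mathcal S_l$.

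**First moment.** Under the measure tilted by $\Lambda_S$, the variable $\log\Lambda_i$ for $i\in S$ is Gaussian. By (11), its mean is at most $H-2H^{2/3}+1$, and its variance is at most $2H$. Hence $\mathbb E\overline{\mathcal M}\ge1-je^{-H^{1/3}/5}$.

**Second moment.** By (11), $\Lambda_S\le\prod_{i\in S}\Lambda_i$, and so

$$\mathbb E[\overline\Lambda_S\overline\Lambda_{S'}]\le\Theta^{|S\cap S'|}\,\mathbb E\prod_{i\in S\cup S'}\Lambda_i\le\Theta^{|S\cap S'|}e^{2\xi^4}.$$

Under the normalized weights on $\mathcal S_l$, a fixed set $S_0$ is contained in $S'$ with probability at most $p_*^{|S_0|}$. Summing over $S_0\subset S$, the average of $\Theta^{|S\cap S'|}$ is at most $(1+\Theta p_*)^j\le(1+e^{-H^{2/3}})^j$.

The two bounds give $\mathbb E(\overline{\mathcal M}-1)^2\lesssim\xi^4$, and hence $\mathbb E(1-\mathcal M_l(\overline\gamma_l))_+^2\lesssim\xi^4$. Since $\mathcal M_l$ is a martingale, $(1-\mathcal M_l)_+^2$ is a submartingale. Doob's inequality gives

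$$\mathbb P\Big(\inf_{\gamma\le\overline\gamma_l}\mathcal M_l(\gamma)<e^{-\xi}\Big)\lesssim\xi^2 .$$

A union bound over the $L\le1/\xi$ groups completes the proof. ∎
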